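# Sharp Noise Tolerance of Constrained Deflation for Symmetric Orthogonal Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained deflation decomposes a noisy symmetric orthogonally decomposable tensor of order $p\ge3$ by rank-one fits whose directions overlap by at most $\theta$. Let $\kappa$ be the ratio of the extreme weights, and let $\delta$ be the operator norm of the noise divided by the smallest weight. Mu, Hsu and Goldfarb proved recovery for $\delta=O(\kappa^{-2})$, with an error constant of order $\kappa$. We show that, up to lower-order terms, the method succeeds in all dimensions exactly when $c_p\delta<\theta<\kappa^{-1/(p-2)}$, and that its error constant does not depend on $\kappa$. Here $c_p=1$ for odd $p$, while for even $p$ the number $c_p<1$ solves a Bernstein-type extremal problem. We then give a parameter-free variant that accurately recovers every component of weight above eleven times the noise, with no assumption on the other components.

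**Key words.** tensor decomposition, constrained deflation, orthogonally decomposable tensor, perturbation bounds

**AMS subject classifications.** 15A18, 15A69, 41A17

## 1. Introduction

Fix $p\ge3$. A tensor $\mathcal T\in\bigotimes^p\mathbb R^n$ is *symmetrically orthogonally decomposable (SOD)* if
$$\mathcal T=\lambda_1v_1^{\otimes p}+\cdots+\lambda_nv_n^{\otimes p}\tag{1.1}$$
for real weights $\lambda_i$ and an orthonormal basis $v_1,\dots,v_n$. Moment methods for latent variable models lead to such tensors [1], but they supply only an estimate $\hat{\mathcal T}=\mathcal T+\mathcal E$, with $\mathcal E$ symmetric.

A greedy method extracts the terms of (1.1) one at a time. Put $f(v)=\langle\hat{\mathcal T},v^{\otimes p}\rangle$. For a unit vector $v$, the distance $\|\hat{\mathcal T}-\lambda v^{\otimes p}\|_F$ is smallest at $\lambda=f(v)$, so a best rank-one fit is found by maximizing $|f|$. We study two ways of keeping later fits away from earlier ones.

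**Constrained deflation.** The first limits all overlaps by one number. It goes back to Kolda [7], and the form below is that of Mu, Hsu and Goldfarb [9].

> **Algorithm 1. Successive Rank-One Approximation with Constrained Deflation (SROAwCD).**
> Input: $\hat{\mathcal T}$ and $\theta>0$. For $k=1,\dots,n$, choose
> $$\hat v_k\in\arg\max\{|f(v)|:\ \|v\|=1,\ |\langle v,\hat v_i\rangle|\le\theta\text{ for all }i<k\},$$
> and set $\hat\lambda_k=f(\hat v_k)$.

**Weighted deflation.** The second lets each limit depend on the two weights involved. It has no parameter to tune.

> **Algorithm 2. Successive Rank-One Approximation with Weighted Deflation (SROAwWD).**
> Input: $\hat{\mathcal T}$. For $k=1,\dots,n$, choose
> $$\hat v_k\in\arg\max\{|f(v)|:\ \|v\|=1,\ |\hat\lambda_i\langle v,\hat v_i\rangle|\le\tfrac14|f(v)|\text{ for all }i<k\},$$
> and set $\hat\lambda_k=f(\hat v_k)$.

Both feasible sets are compact, and both contain every unit vector orthogonal to the earlier outputs. As in [9], we assume that the subproblems are solved exactly. Our results hold however ties are broken.

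**Problem 1.** *For which $\theta$ and which noise levels does SROAwCD recover (1.1) in every dimension? Can a greedy method avoid all dependence on the spread of the weights?*

We answer the first question with asymptotically exact constants. In the notation of the abstract, the noise tolerance of the best-tuned SROAwCD method is
$$\delta=(1+o(1))\,c_p^{-1}\kappa^{-1/(p-2)}\qquad(\kappa\to\infty),$$
whereas the guarantee of [9] stops at $\delta=1/(50\kappa^2)$. We also replace the error constant $6.2+4\kappa$ of [9] by $6$, under weaker hypotheses. The SROAwWD method answers the second question affirmatively.

**Organization.** Section 2 fixes notation and Section 3 recalls earlier bounds. Section 4 determines when SROAwCD succeeds. Section 5 analyzes SROAwWD.

## 2. Notation

**Multilinear map.** For a symmetric tensor $\mathcal A$, we write $\mathcal Ax^{\otimes p}=\mathcal A(x,\dots,x)$. The vector $\mathcal Ax^{\otimes p-1}$ is defined by $\langle\mathcal Ax^{\otimes p-1},z\rangle=\mathcal A(x,\dots,x,z)$. The gradient of $\mathcal Ax^{\otimes p}$ is $p\,\mathcal Ax^{\otimes p-1}$.

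**Tensor norms.** The operator norm $\|\mathcal A\|$ is the maximum of $\mathcal A(x_1,\dots,x_p)$ over unit vectors. By Banach's theorem [4], it equals $\max_{\|x\|=1}|\mathcal Ax^{\otimes p}|$ when $\mathcal A$ is symmetric. Let $\varepsilon=\|\mathcal E\|$. For unit vectors $x,y$, multilinearity gives $\|\mathcal Ex^{\otimes p-1}\|\le\varepsilon$ and
$$|\mathcal Ex^{\otimes p}-\mathcal Ey^{\otimes p}|\le p\varepsilon\|x-y\|,\qquad\|\mathcal Ex^{\otimes p-1}-\mathcal Ey^{\otimes p-1}\|\le p\varepsilon\|x-y\|.\tag{2.1}$$

**Parameters.** An *instance* is a pair $(\mathcal T,\mathcal E)$ in any dimension. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme values of $|\lambda_i|$, and put
$$q=p-2,\qquad\kappa=\lambda_{\max}/\lambda_{\min},\qquad\delta=\varepsilon/\lambda_{\min}.$$
We assume $\lambda_{\min}>0$ wherever $\kappa$ or $\delta$ appears.

**Coordinates and distances.** We write $x_i=\langle x,v_i\rangle$. For unit vectors, $d(u,v)=\min\{\|u-v\|,\|u+v\|\}$ and $\sin\angle(u,v)=(1-\langle u,v\rangle^2)^{1/2}\le d(u,v)$.

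## 3. Review on SROAwCD

The result we improve is the following.

**Theorem 3.1** ([9, Theorem 4.1]). *If $0<\theta\le1/(2\kappa)$ and $\delta\le\theta^2/12.5$, then for some permutation $\pi$ the output of Algorithm 1 satisfies, for all $j$,*
$$\big||\lambda_{\pi(j)}|-|\hat\lambda_j|\big|\le\varepsilon,\qquad d(v_{\pi(j)},\hat v_j)\le(6.2+4\kappa)\,\varepsilon/|\lambda_{\pi(j)}|.$$

An adaptive version in the appendix of [9] reaches the same conclusion without knowing $\kappa$, provided $\delta\le1/(70\kappa^2)$. Both proofs rely on the overlap constraints being inactive at each output.

Subtracting each fitted term, as in Zhang and Golub [10], avoids $\kappa$, but the known guarantees involve the dimension. Mu, Hsu and Goldfarb [8] require $\delta=O(n^{-1/(p-1)})$, and the robust power method of [1] requires $\delta=O(1/n)$. A more recent analysis by Auddy and Yuan [3] assumes warm starts and further conditions on the noise, one of which grows with the rank.

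Bounds free of both $n$ and $\kappa$ were obtained by Auddy and Yuan [2] for a different estimator. They match the components of any two orthogonally decomposable tensors $\mathcal T,\mathcal T'$, symmetric or not, so that the weight errors and the quantities $|\lambda_j|\sin\angle(v_j,v_j')$ are at most $17\|\mathcal T-\mathcal T'\|$. Their constant tends to one for components much larger than $\|\mathcal T-\mathcal T'\|$. For noisy input, one takes $\mathcal T'$ to be a nearest orthogonally decomposable tensor to $\hat{\mathcal T}$ in operator norm, which gives the bound $34\varepsilon$. This estimator fits all components jointly, and the result does not cover greedy methods.

## 4. SROAwCD

Our first theorem has explicit constants.

**Theorem 4.1.** *Suppose $\theta>0$ and*
$$\delta\cdot\min\{6,\,1+25\sqrt\delta\}\ \le\ \theta\ <\ (1-8\delta)\,\kappa^{-1/q}.\tag{4.1}$$
*Then for some permutation $\pi$ the output of Algorithm 1 satisfies, for all $j$,*
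$$\big||\lambda_{\pi(j)}|-|\hat\lambda_j|\big|\le\varepsilon,\qquad d(v_{\pi(j)},\hat v_j)\le6\varepsilon/|\lambda_{\pi(j)}|.$$

The hypotheses of Theorem 3.1 give $\delta\le\theta/25\le1/50$ and $\theta\le\frac12\kappa^{-1/q}$, so they imply (4.1). As another example, $\theta=\frac12\kappa^{-1/q}$ is allowed whenever $\delta<\frac1{16}\kappa^{-1/q}$.

For even $p$ the lower end of (4.1) can be lowered further. Define
$$c_p=\max\Big\{\frac{\alpha_1}p:\ A(\xi,\zeta)=\sum_{k=0}^p\alpha_k\xi^{p-k}\zeta^k,\quad|A|\le1\text{ on the unit circle},\quad\alpha_{p-1}=0\Big\}.\tag{4.2}$$
We will see that $c_p=1$ for odd $p$, that $\frac{p-2}{p-1}\le c_p<1$ for even $p$, and that $c_4=4/(3\sqrt3)$.

**Theorem 4.2.** *For each $\gamma\in(0,1)$ there is $\delta_0=\delta_0(p,\gamma)>0$ with the following property. If $\delta\le\delta_0$, $\theta>0$ and*
$$(c_p+\gamma)\,\delta\le\theta\le(1-\gamma)\,\kappa^{-1/q},$$
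*then for some permutation $\pi$ the output of Algorithm 1 satisfies, for all $j$,*
$$\big||\lambda_{\pi(j)}|-|\hat\lambda_j|\big|\le2\varepsilon,\qquad d(v_{\pi(j)},\hat v_j)\le\frac{128}\gamma\cdot\frac\varepsilon{|\lambda_{\pi(j)}|}.$$

Beyond either end of this range, the method can lose a component.

**Theorem 4.3.**

*(a) If $\kappa\theta^q\ge(1+\theta^2)^{q/2}$, there is an instance with ratio $\kappa$ and $\mathcal E=0$ on which every output of Algorithm 1 is orthogonal to $v_n$.*

*(b) For each $\gamma\in(0,1)$ there is $\theta_0=\theta_0(p,\gamma)>0$ with the following property. For all $0<\theta\le\theta_0$ and $\kappa\ge2$, there is an instance with ratio $\kappa$ and $(1-\gamma)c_p\delta\le\theta$ on which $|\langle\hat v_j,v_n\rangle|\le1-\gamma/2$ for all $j$.*

Together these results locate the noise threshold.

**Corollary 4.4.** *Fix $a>0$. Consider all instances with ratio $\kappa$ and $\delta\le a\kappa^{-1/q}$, where $\kappa$ is sufficiently large in terms of $a$ and $p$.*

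*(i) If $a<1/c_p$, one value of $\theta$ gives eigenvector errors at most $C\varepsilon/|\lambda_{\pi(j)}|$ on all these instances, with $C=C(a,p)$.*

*(ii) If $a>1/c_p$, then for every $\theta>0$ one of these instances has a component at distance at least $c=c(a,p)>0$ from all the vectors $\pm\hat v_j$.*

*Proof.* For (i), choose $\gamma$ with $(c_p+\gamma)a\le1-\gamma$ and apply Theorem 4.2 with $\theta=(1-\gamma)\kappa^{-1/q}$. For (ii), choose $\gamma$ with $(1-\gamma)c_pa>1$. If Theorem 4.3(a) does not apply, then for large $\kappa$
$$\theta<(\kappa^{2/q}-1)^{-1/2}\le(1-\gamma)c_pa\,\kappa^{-1/q}.$$
Theorem 4.3(b) then supplies an instance with $\delta\le a\kappa^{-1/q}$. ∎

Subsection 4.1 proves Theorem 4.1, and subsection 4.2 studies $c_p$. Subsections 4.3 and 4.4 prove Theorems 4.2 and 4.3.

### 4.1. Proof of Theorem 4.1

We use induction on the steps, as in [9]. The next lemma describes one step without asking that the constraints be inactive. Its part (a) is the averaging argument of [8, 9], and part (d) is a residual estimate in the manner of Davis and Kahan [5].

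We may replace $(\mathcal T,\mathcal E)$ by $(-\mathcal T,-\mathcal E)$, or a pair $(\lambda_l,v_l)$ by $((-1)^p\lambda_l,-v_l)$, without affecting any of our claims. We call these operations *sign changes*.

**Lemma 4.5.** *Given finitely many unit vectors $u_i$ and numbers $\theta_i>0$, let*
$$K=\{y:\ \|y\|=1,\ |\langle y,u_i\rangle|\le\theta_i\text{ for all }i\}.$$
*Let $x$ maximize $|f|$ on $K$, and suppose $\mu=|f(x)|>\varepsilon$. After sign changes, $f(x)=\mu$, and there is an index $l$ with $\lambda_l>0$ and $x_l>0$ for which the following hold.*

*(a) $\mu-\varepsilon\le\mathcal Tx^{\otimes p}\le\lambda_lx_l^q$.*

*(b) For every $y\in K$,*
$$\tfrac q2\lambda_lx_l^{q-1}\|x-v_l\|^2\le\lambda_l-\mathcal Ty^{\otimes p}+p\varepsilon\|x-y\|.$$

*(c) The residual $r=\hat{\mathcal T}x^{\otimes p-1}-\mu x$ is orthogonal to $x$ and has coordinates*
$$r_i=(\lambda_ix_i^q-\mu)x_i+\langle\mathcal Ex^{\otimes p-1},v_i\rangle.\tag{4.3}$$
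*Call $z$ admissible if $|\langle z,u_i\rangle|\le\theta_i\langle z,x\rangle$ for all $i$. Then $\langle r,z\rangle\le0$ for every admissible $z$.*

*(d) Let $s=(1-x_l^2)^{1/2}$, and suppose $\lambda_ix_i^q\le b$ for all $i\ne l$. Then $-x_lr_l\le\varepsilon s-(\mu-b)s^2$.*

*Proof.* Arrange that $f(x)=\mu$, and let $l$ maximize $\lambda_ix_i^q$. The number $\mathcal Tx^{\otimes p}=\sum_i(\lambda_ix_i^q)x_i^2$ is an average of these quantities, and it is at least $\mu-\varepsilon>0$. This proves (a). A sign change leaves $\lambda_lx_l^q$ unchanged and makes $x_l>0$, and then $\lambda_l>0$.

For (b), the inequality $f(y)\le f(x)$ and (2.1) give $\mathcal Ty^{\otimes p}-\mathcal Tx^{\otimes p}\le p\varepsilon\|x-y\|$. Combine this with
$$\lambda_l-\mathcal Tx^{\otimes p}\ge\lambda_l(1-x_l^q)\ge q\lambda_lx_l^{q-1}(1-x_l)=\tfrac q2\lambda_lx_l^{q-1}\|x-v_l\|^2.$$

In (c), only the last assertion needs proof. Let $z$ be admissible and $t>0$ small. Then
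$$|\langle x+tz,u_i\rangle|\le\theta_i(1+t\langle z,x\rangle)\le\theta_i\|x+tz\|,$$
so $y_t=(x+tz)/\|x+tz\|$ lies in $K$. The derivative of $f(y_t)$ at $t=0$ is $p\langle r,z\rangle$, and it cannot be positive.

For (d), use $r\perp x$ and (4.3):
$$-x_lr_l=\sum_{i\ne l}x_ir_i\le(b-\mu)s^2+\langle\mathcal Ex^{\otimes p-1},x-x_lv_l\rangle\le(b-\mu)s^2+\varepsilon s.\qquad∎$$

In each induction below, $F$ is the set of components already matched with outputs, and $U=\{1,\dots,n\}\setminus F$. We put $\Lambda=\max_{m\in U}|\lambda_m|$. For $i\in F$, the vector $u_i$ is the output matched with $v_i$, signed so that $\langle u_i,v_i\rangle\ge0$. The next output is $x$. The first step is the case $F=\emptyset$.

*Proof of Theorem 4.1.* Scale so that $\lambda_{\min}=1$. Then $\varepsilon=\delta<1/8$. Put $\beta=6\delta$ if $\theta\ge6\delta$, and $\beta=(1+7\sqrt\delta)\delta$ otherwise. In both cases $\beta\le\theta$. The induction hypothesis is
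$$\|u_i-v_i\|\le6\delta/|\lambda_i|,\qquad|\langle u_i,v_m\rangle|\le\beta\qquad(i\in F,\ m\in U).\tag{4.4}$$

We first show that a new component is found. Every $v_m$ with $m\in U$ is feasible, so $\mu\ge\Lambda-\delta\ge1-\delta$, and Lemma 4.5 applies with $\theta_i=\theta$. For $i\in F$ we have $|x_i|\le\theta+6\delta/|\lambda_i|$. Hence $|\lambda_i|^{1/q}|x_i|\le\kappa^{1/q}\theta+6\delta<1-2\delta$, and so
$$|\lambda_i||x_i|^q<1-2\delta\le\mu-\delta\qquad(i\in F).\tag{4.5}$$
Part (a) now forces $l\in U$, and
$$\lambda_l-\delta\le\Lambda-\delta\le\mu\le\lambda_lx_l^q+\delta.$$
This gives the eigenvalue bound, as well as $\Lambda\le\lambda_l+2\delta$ and $x_l^q\ge1-2\delta\ge3/4$.

Next, part (b) with $y=v_l$ gives
$$\|x-v_l\|\le\frac{2p}{q\,x_l^{q-1}}\cdot\frac\delta{\lambda_l}\le\frac{6\delta}{\lambda_l}.$$
Indeed, the first factor equals $6$ when $p=3$, and it is at most $16/3$ when $p\ge4$.

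It remains to prove $|x_m|\le\beta$ for $m\in U\setminus\{l\}$. This is immediate if $\theta\ge6\delta$. Otherwise $h=\sqrt\delta$ lies in $(0,1/5)$ and $\theta\ge(1+25h)\delta$. We have
$$|x_m|\le s\le6\delta/\lambda_l,\qquad x_l\ge1-18\delta^2\ge0.97,\qquad|\lambda_m||x_m|^q\le\Lambda s\le6.5\,\delta.$$
By these bounds and (4.5), part (d) applies with $b=\mu$. It gives $-r_l\le\delta s/x_l\le6.2\,\delta^2$.

Choose $\sigma=\pm1$ with $\sigma x_m=|x_m|$, and put $z=v_l-2h\sigma v_m$. For $i\in F$,
$$|\langle z,u_i\rangle|\le(1+2h)(1+7h)\delta\le(1+12h)\delta.$$
Also $\langle z,x\rangle\ge1-18h^4-12h^3\ge1-h$, so
$$\theta\langle z,x\rangle\ge(1+25h)(1-h)\delta\ge(1+19h)\delta.$$
Thus $z$ is admissible, and part (c) yields $-\sigma r_m\le-r_l/(2h)\le3.1h\delta$. On the other hand, (4.3) gives $-\sigma r_m\ge(1-7.5\delta)|x_m|-\delta$. Therefore
$$|x_m|\le\frac{1+3.1h}{1-7.5h^2}\,\delta\le(1+7h)\delta=\beta,$$
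where we used $7.5h(1+7h)\le3.6<3.9$. So (4.4) holds after $l$ is added to $F$. ∎

### 4.2. The constant $c_p$

Put $g_{im}=|\langle\mathcal Ev_i^{\otimes p-1},v_m\rangle|$. To first order, $g_{im}/|\lambda_i|$ is the amount by which the estimate of $v_i$ tilts toward $v_m$. The next lemma shows that a tilt with $g_{im}>c_p\varepsilon$ must come with a tilt in the reverse direction.

**Lemma 4.6.** *We have $c_p=1$ for odd $p$, and $\frac{p-2}{p-1}\le c_p<1$ for even $p$. Also $c_4=4/(3\sqrt3)$. For $i\ne m$,*
$$g_{im}\le c_p\varepsilon+2g_{mi}.\tag{4.6}$$

*Proof.* If $\mathcal A$ is the tensor of the form $A$ in (4.2), then $\alpha_1/p=\langle\mathcal Ae_1^{\otimes p-1},e_2\rangle$ and $\alpha_{p-1}/p=\langle\mathcal Ae_2^{\otimes p-1},e_1\rangle$. Hence $c_p\le1$.

The form $H=\operatorname{Im}(\xi+\mathrm i\zeta)^p$ equals $\sin p\phi$ at $(\cos\phi,\sin\phi)$ and has $\alpha_1=p$. Its coefficient $\alpha_{p-1}$ is $0$ for odd $p$ and $\pm p$ for even $p$. For odd $p$ this proves $c_p=1$, and then (4.6) is trivial.

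Let $p$ be even. The form whose restriction to the circle is
$$\frac{(p-2)\sin p\phi+p\sin(p-2)\phi}{2p-2}$$
is feasible in (4.2) and has $\alpha_1/p=\frac{p-2}{p-1}$. By the equality case of Bernstein's inequality [11, Chapter X], the only real trigonometric polynomial of degree at most $p$ that is bounded by $1$ and has derivative $p$ at $0$ is $\sin p\phi$. Since $H$ is infeasible, $c_p<1$.

Replacing $A$ by its odd part in $\zeta$ preserves feasibility and $\alpha_1$. For $p=4$ this leaves $\alpha_1\xi^3\zeta$. The value of $c_4$ follows from $\max\cos^3\phi\sin\phi=3\sqrt3/16$.

Finally, restrict $\mathcal E$ to the plane of $v_i$ and $v_m$, and subtract $\pm g_{mi}H$ so that $\alpha_{p-1}$ vanishes. The result has norm at most $\varepsilon+g_{mi}$. Hence $g_{im}-g_{mi}\le c_p(\varepsilon+g_{mi})$, which implies (4.6). ∎

### 4.3. Proof of Theorem 4.2

A remaining component $v_m$ may now be infeasible. We use (4.6) to show that it violates only a bounded number of constraints, and we replace it by a nearby feasible vector.

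Scale so that $\lambda_{\min}=1$. Theorem 4.1 covers $\delta=0$, so assume $\delta>0$. Put
$$\eta=\gamma/8,\qquad D=4/\eta,\qquad C=4D=128/\gamma.$$
The constants in $O(\cdot)$ depend only on $p$ and $\gamma$, and $\delta$ is taken small in terms of these. The induction hypothesis is that, for $i\in F$ and $m\in U$,
$$\|u_i-v_i\|\le\frac{C\delta}{|\lambda_i|},\qquad|\lambda_i\langle u_i,v_m\rangle|\le g_{im}+\eta\delta,\qquad|\lambda_m|\le2|\lambda_i|.\tag{4.7}$$

**Feasible substitutes.** For $m\in U$, let $B_m=\{i\in F:g_{mi}>\eta\delta\}$. Since $\sum_ig_{mi}^2\le\delta^2$, we have $|B_m|\le\eta^{-2}$. Define
$$w_m=v_m-\sum_{j\in B_m}\langle u_j,v_m\rangle v_j.$$
By (4.7), $|\langle u_j,v_m\rangle|\le2\delta/|\lambda_j|\le4\delta/|\lambda_m|$. Therefore $\omega_m:=\|w_m-v_m\|\le D\delta/|\lambda_m|$. For $i\in F$, write
$$\langle w_m,u_i\rangle=\langle v_m,u_i\rangle+\langle w_m-v_m,v_i\rangle+\langle w_m-v_m,u_i-v_i\rangle.$$
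The last term is $O(\delta^2)$. If $i\in B_m$, the first two terms cancel. If $i\notin B_m$, the second term is zero, and the first has size at most $(c_p+3\eta)\delta$ by (4.6) and (4.7). Thus
$$|\langle w_m,u_i\rangle|\le(c_p+4\eta)\delta\qquad(i\in F).\tag{4.8}$$

Since $w_m-v_m\perp v_m$, we have $\|w_m\|\ge1$. So $y_m=w_m/\|w_m\|$ is feasible, and $\|y_m-v_m\|\le\omega_m$. For $j\in B_m$ we have $|\lambda_j||\langle y_m,v_j\rangle|^q\le2\delta\le1$. Consequently
$$|\mathcal Ty_m^{\otimes p}-\lambda_m|\le|\lambda_m|\big(1-(1+\omega_m^2)^{-p/2}\big)+\omega_m^2\le p|\lambda_m|\omega_m^2\le\frac{pD^2\delta^2}{|\lambda_m|}.\tag{4.9}$$

**The next component.** By (4.9), $\mu\ge\Lambda-2\delta$. For $i\in F$ we have $|\lambda_i|^{1/q}|x_i|\le1-\gamma+C\delta<1-3\delta$, so $|\lambda_i||x_i|^q<1-3\delta\le\mu-\delta$. Lemma 4.5(a) then gives $l\in U$ and
$$\Lambda-2\delta\le\mu\le\lambda_lx_l^q+\delta.$$
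Hence $|\mu-\lambda_l|\le2\delta$, $\Lambda\le2\lambda_l$ and $x_l^q\ge1/2$.

Put $t=\lambda_l\|x-v_l\|/\delta$. Lemma 4.5(b) with $y=y_l$, together with (4.9), gives
$$\tfrac q4t^2\le p(D^2+D+t).$$
Since $4p/q\le12$ and $D\ge32$, this implies $t\le4D=C$. We have proved the eigenvalue bound and the first and third parts of (4.7).

**The new overlaps.** In (4.3) we have $|\lambda_lx_l^q-\mu|\le2\delta$, and $|\lambda_ix_i^q-\mu|\le4\lambda_l$ for $i\ne l$. Thus $\|r\|\le3\delta+4\lambda_ls=O(\delta)$.

Fix $m\in U\setminus\{l\}$ and let $z=w_l\pm\eta w_m$. By (4.8), $|\langle z,u_i\rangle|\le(c_p+6\eta)\delta$ for $i\in F$. Also $\langle z,x\rangle=1-O(\delta)$ and $\theta\ge(c_p+8\eta)\delta$. Both choices of sign are therefore admissible, and
$$\eta|\langle r,w_m\rangle|\le-\langle r,w_l\rangle=\langle r,x-w_l\rangle=O(\delta^2).$$
Since $\|w_m-v_m\|=O(\delta)$, it follows that $r_m=O(\delta^2)$. Now use (4.3) and (2.1), with $x_m=O(\delta)$, $|\lambda_mx_m^q|\le\Lambda s=O(\delta)$ and $\mu=\lambda_l+O(\delta)$. We obtain
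$$\lambda_l|x_m|\le g_{lm}+O(\delta^2)\le g_{lm}+\eta\delta.$$
This is the remaining part of (4.7). ∎

### 4.4. Proof of Theorem 4.3

**Part (a).** Here the last fit prefers a mixture of large components to the small one. Let $N=\lceil\theta^{-2}\rceil$. The hypothesis gives $N<1+\theta^{-2}\le\kappa^{2/q}$, and in particular $\kappa>1$. Take $n=N+1$ and
$$\mathcal T=\kappa\sum_{i\le N}e_i^{\otimes p}+e_n^{\otimes p}.$$
The maximizers of $|f|$ on the sphere are $\pm e_1,\dots,\pm e_N$. If $\theta\ge1$, every output is one of these and we are done. If $\theta<1$, the first $N$ steps return $e_1,\dots,e_N$, up to sign and order.

The squared coordinates $y_i=x_i^2$ of the last output then maximize the strictly convex function
$$\kappa\sum_{i\le N}y_i^{p/2}+y_n^{p/2}$$
over probability vectors with $y_i\le\theta^2$ for $i\le N$. The uniform vector on the first $N$ coordinates has value $\kappa N^{-q/2}>1$, so $y_n<1$.

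Suppose $y_n>0$. If some $y_i$ with $i\le N$ lay strictly between $0$ and $\theta^2$, we could move mass between $i$ and $n$ in both directions, contradicting strict convexity. So some number $j$ of these coordinates equal $\theta^2$ and the others vanish, where $1\le j<N$. If $y_n\le\theta^2$, moving this mass to a vanishing coordinate increases the value. If $y_n>\theta^2$, then $j-1$ and $j+1$ are both feasible, and one of them is better because $\kappa j\theta^p+(1-j\theta^2)^{p/2}$ is strictly convex in $j$. Hence $y_n=0$.

**Part (b).** Here the noise tilts many components toward the same vector. Auddy and Yuan [2] used a common tilt of this kind to separate the operator norm from the norms of flattenings.

Put $\delta=\theta/((1-\gamma)c_p)$ and $L=1+2\delta$, and take $\theta$ small. If part (a) applies, we are done. Otherwise $\kappa\theta^q<(1+\theta^2)^{q/2}\le L$.

Let $A$ attain the maximum in (4.2) and be odd in $\zeta$. Choose $N\ge(4/(\gamma\theta))^2$, and use coordinates $(x_0,x',t)\in\mathbb R\times\mathbb R^N\times\mathbb R$, so that $n=N+2$. The vector $v_n$ is the direction of $t$. Define
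$$\mathcal Tx^{\otimes p}=\kappa x_0^p+L\sum_{i=1}^Nx_i^p+t^p,\qquad\mathcal Ex^{\otimes p}=\delta\,\psi\!\left(\frac{x'}{\|x'\|}\right)A(\|x'\|,t),$$
where $\psi=1$ for odd $p$ and $\psi(w)=\sum_iw_i^3$ for even $p$.

The second expression is a homogeneous polynomial. For odd $p$, only even powers of $\xi$ occur in $A$. For even $p$, only odd powers occur, and they are all at least $3$ because $\alpha_{p-1}=0$. Since $|\psi|\le1$, we have $\|\mathcal E\|\le\delta$. Also $\lambda_{\min}=1$ and $\lambda_{\max}=\kappa$.

Write $f=\kappa x_0^p+P(x',t)$. If $(\|x'\|,|t|)=(\cos\phi,\sin\phi)$ with $0\le\phi\le\pi/2$, then
$$|P|\le G(\phi):=L\cos^p\phi+\sin^p\phi+\delta|A(\cos\phi,\sin\phi)|\le\max\{L\cos^q\phi,1\}+\delta.$$
Since $G(0)=L>1+\delta$, every maximizer of $G$ satisfies $\cos\phi\ge1-\delta$. On this interval, of length $O(\sqrt\delta)$, we have $A(\cos\phi,\sin\phi)>0$ for $\phi>0$, and
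$$G'(0)=pc_p\delta,\qquad G''=-p+O(\sqrt\delta).$$
So $G$ has a unique maximizer $\phi_*=(1+O(\sqrt\delta))c_p\delta$. Its value $M$ satisfies $L<M\le L+\delta<2$.

On the unit sphere, equality $|P|=M$ requires $|\sum_{i=1}^Nx_i^p|=\|x'\|^p$, and it requires the three terms of $P$ to have the same sign. It therefore holds exactly at the vectors $\pm z_i$, where
$$z_i=\cos\phi_*\,e_i+\sin\phi_*\,v_n\qquad(1\le i\le N).$$

We can now follow the algorithm. On the sphere, $|f|\le\kappa|x_0|^p+M(1-x_0^2)$, so the first output is $\pm e_0$. Afterwards $|x_0|\le\theta$, and hence $|f|\le Lx_0^2+M(1-x_0^2)\le M$, with $|f|=M$ only at the vectors $\pm z_i$. For $i\ne j$ we have $\langle z_i,z_j\rangle=\sin^2\phi_*\le\theta$. The next $N$ outputs are therefore $z_1,\dots,z_N$, up to sign and order. All outputs so far have overlap at most $\sin\phi_*\le1/2$ with $v_n$.

The last output satisfies $|x_i\cos\phi_*+t\sin\phi_*|\le\theta$ for every $1\le i\le N$, and one of these indices has $|x_i|\le N^{-1/2}\le\gamma\theta/4$. For small $\theta$ we conclude that
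$$|t|\le\frac{(1+\gamma/4)\theta}{\sin\phi_*}=(1+\gamma/4)(1-\gamma)\big(1+O(\sqrt\delta)\big)\le1-\frac\gamma2.\qquad∎$$

## 5. SROAwWD

The two examples make opposite demands on $\theta$. Large components need narrow constraints, while small components need wide ones. Algorithm 2 meets both demands. It was suggested by the adaptive method of [9], which compares overlaps with a multiple of $\hat\lambda_k/\hat\lambda_i$ to decide when to shrink a common $\theta$. Algorithm 2 instead uses that ratio as the width of each individual constraint.

In the next theorem the noise level is arbitrary, and weights may vanish.

**Theorem 5.1.** *For every instance there is a permutation $\pi$ such that the output of Algorithm 2 has the following properties.*

*(i) If $|\hat\lambda_j|>10\varepsilon$, then*
$$\big||\lambda_{\pi(j)}|-|\hat\lambda_j|\big|\le\varepsilon,\qquad\sin\angle(v_{\pi(j)},\hat v_j)\le\frac{2\varepsilon}{|\hat\lambda_j|}\le\frac{2.2\,\varepsilon}{|\lambda_{\pi(j)}|}.$$
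*For $p\ge4$, the sine is also at most $\varepsilon/(|\hat\lambda_j|-\varepsilon)$.*

*(ii) If $|\hat\lambda_j|\le10\varepsilon$, then $|\lambda_{\pi(j)}|\le11\varepsilon$.*

*In particular, (i) covers every component with $|\lambda_i|>11\varepsilon$, and for all $j$,*
$$\big||\lambda_{\pi(j)}|-|\hat\lambda_j|\big|\le11\varepsilon,\qquad|\lambda_{\pi(j)}|\sin\angle(v_{\pi(j)},\hat v_j)\le11\varepsilon.$$

For symmetric tensors, a greedy method thus achieves the unconditional guarantee of [2], with constant $11$ in place of $34$. The threshold $11\varepsilon$ has the best possible order, because a rank-one tensor of weight at most $\varepsilon$ can be cancelled by the noise.

For $p\ge4$, the leading constant $1$ in the sine bound is optimal among methods that begin with a best rank-one fit. To see this, take $f=\lambda\cos^p\phi+\varepsilon\sin p\phi$ on the circle. As $\varepsilon/\lambda\to0$, its maximum is at the angle $(1+o(1))\varepsilon/\lambda$.

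*Proof of Theorem 5.1.* The feasible sets are nested, so $|\hat\lambda_1|\ge|\hat\lambda_2|\ge\cdots$. We prove (i) by induction, with the notation $F,U,\Lambda,u_i$ of Section 4.

Let $x$ be the next output, with $\mu=|f(x)|>10\varepsilon$. For $i\in F$, put $\mu_i=|f(u_i)|\ge\mu$ and $s_i=\sin\angle(u_i,v_i)$. By induction, $|\lambda_i|\le1.1\mu_i$ and $\mu_is_i\le2\varepsilon$.

Define $K$ as in Lemma 4.5 with $\theta_i=\mu/(4\mu_i)$. Then $x\in K$. Any $y\in K$ with $|f(y)|>\mu$ would be feasible for Algorithm 2, so $x$ maximizes $|f|$ on $K$ and the lemma applies.

For $m\in U$ and $i\in F$,
$$|\langle v_m,u_i\rangle|\le s_i\le2\varepsilon/\mu_i\le0.8\,\theta_i.\tag{5.1}$$
Thus $v_m\in K$, which gives $\Lambda\le\mu+\varepsilon\le1.1\mu$. For $i\in F$ we have $|x_i|\le\theta_i+s_i$, and so
$$|\lambda_ix_i|\le1.1\,(\mu/4+2\varepsilon)<\mu/2<\mu-\varepsilon.\tag{5.2}$$
Lemma 4.5(a) now gives $l\in U$ and
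$$\mu-\varepsilon\le\lambda_lx_l^q\le\lambda_l\le\mu+\varepsilon.$$
This proves the eigenvalue bound and shows that $x_l\ge9/11>0.8$.

By (5.1), the vector $z=v_l$ is admissible, so $r_l\le0$. Let $B=\max_{i\ne l}|\lambda_ix_i|$, with $B=0$ if $n=1$. Lemma 4.5(d) with $b=Bs^{q-1}$ gives
$$(\mu-Bs^{q-1})\,s\le\varepsilon.\tag{5.3}$$
By (5.2) and the bound on $\Lambda$, we have $B\le\mu\max\{1/2,\,1.1s\}$. Since $s<0.6$, this gives $B\le0.66\mu$, and then (5.3) gives $s\le\varepsilon/(0.34\mu)<0.3$. Hence $B\le\mu/2$, and a second use of (5.3) gives $s\le2\varepsilon/\mu$. If $p\ge4$, then $Bs^{q-1}\le\mu s/2\le\varepsilon$, and a third use gives $s\le\varepsilon/(\mu-\varepsilon)$. This completes the induction.

For (ii), consider the first step with $|\hat\lambda_k|\le10\varepsilon$. Suppose some $m\in U$ had $|\lambda_m|>11\varepsilon$. Then $|f(v_m)|>10\varepsilon$, and
$$\mu_i|\langle v_m,u_i\rangle|\le2\varepsilon\le\tfrac14|f(v_m)|\qquad(i\in F).$$
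So $v_m$ would be feasible and better than $\hat v_k$, a contradiction. All unmatched weights are therefore at most $11\varepsilon$ in absolute value, and we may match them with the remaining outputs in any order. The final bounds follow from (i) and (ii). ∎

## 6. Conclusion

The SROAwCD method needs $\theta$ large enough to leave room for the components still to be found, and small enough to hide those already found. We have determined both limits asymptotically, and with them the noise tolerance $c_p^{-1}\kappa^{-1/(p-2)}$. The dependence on $\kappa$ comes from using one width for all constraints, and it disappears in the SROAwWD method.

These guarantees concern exact solutions of the subproblems. Best rank-one approximation is NP-hard in general [6], and the constraints of Algorithm 2 are polynomial rather than linear, so we make no claim about running time. The exact threshold of SROAwCD at a fixed $\kappa$ remains open, as does the best constant that can replace $11$ in Theorem 5.1.
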